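# A sharp relaxation threshold for norm-free stepsizes in a split null point problem with two tangent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stepsize rule that solves split monotone variational inclusions without knowledge of the operator norm. We treat the case in which the solution is the contact point of two smooth convex sets in $\mathbb R^d$ that touch nondegenerately. The behavior of the iteration changes when the constant relaxation parameter $\rho\in(0,1)$ crosses $\rho_*=(3-\sqrt2)/2$. Without viscosity, the following holds for a set of initial points of density one at the solution. If $\rho<\rho_*$, the largest of the first $n$ stepsizes is $n^{2+o(1)}$ and the error is $n^{-1+o(1)}$. If $\rho>\rho_*$, the stepsizes are bounded and the error has exact order $n^{-1/2}$. For most initial points near the solution, the same threshold governs the number of iterations needed to reach accuracy $r$ when the viscosity parameters are at most $r^3$.

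**Keywords:** Split monotone variational inclusion, self-adaptive stepsize, extrapolated projections, convergence rate, expanding map.

**2020 MSC:** 47J25, 90C25, 37E10.

## 1. Introduction

Let $L:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. For $i=1,2$, let $A_i$ be inverse strongly monotone and $B_i$ maximal monotone on $H_i$. The split monotone variational inclusion of Moudafi [12] asks for a point $x^*$ with
$$0\in(A_1+B_1)x^*,\qquad 0\in(A_2+B_2)Lx^*. \tag{1.1}$$
It contains the split feasibility problem of Censor and Elfving [4]. Byrne's CQ algorithm [3] for that problem needs a bound on $\|L\|$. López et al. [11] removed this need by computing the stepsize from the current residual.

In 2018, Suwannaprapa and Petrot [16] carried this rule over to (1.1). Write $J_\lambda^B=(I+\lambda B)^{-1}$ and $v_n=(I-J_\lambda^{B_2}(I-\lambda A_2))Lx_n$. Their algorithm is
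$$\gamma_n=\rho_n\frac{\|v_n\|^2}{\|L^*v_n\|^2},\quad u_n=x_n-\gamma_nL^*v_n,\quad x_{n+1}=\alpha_n\nabla h(u_n)+(1-\alpha_n)J_\lambda^{B_1}(I-\lambda A_1)u_n, \tag{1.2}$$
where $\nabla h$ is a contraction and $\rho_n$ stays in a compact subset of $(0,1)$. They obtain strong convergence when $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Remark 3.3 of [16] asserts that $\{\gamma_n\}$ is bounded. The inequality given there is only a lower bound, and the assertion can fail. Take $H_1=\mathbb R$, $Lx=(x,0)$, $A_1=A_2=B_1=0$ and $h(x)=x$, and let $B_2$ be the normal cone of the unit disc centered at $(0,1)$. If $x_1>0$, then $0<u_n\le(1-\rho_n/2)x_n$. Hence $x_n\to0$ and $\gamma_n=\rho_n(1+x_n^{-2})\to\infty$. The use of the remark in [16] is easily avoided, since their (3.4) already gives $\|u_n-x_n\|\to0$. Its failure nevertheless raises a question:

*Do long steps occur along typical runs on a degenerate problem, and do they change the order of convergence?*

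We answer this for the standard degenerate problem: two smooth convex sets $Q_1,Q_2\subset\mathbb R^d$ that touch at one point, with $Lx=(x,x)$. For $\alpha_n=0$, iteration (1.2) is then a relaxed form of Pierra's extrapolated projection method [14]. It is also gradient descent with a multiple of Polyak's stepsize [15]. The answer depends on whether $\rho_n\equiv\rho$ lies below or above
$$\rho_*=\frac{3-\sqrt2}{2}=0.7928\ldots$$
Below $\rho_*$, most runs that start near the solution take unbounded steps and have error $n^{-1+o(1)}$. Above $\rho_*$, most such runs take bounded steps and have error of order $n^{-1/2}$. Theorem 3.8 proves this for $\alpha_n=0$, and Theorem 3.9 is a finite-horizon version for small $\alpha_n$.

Estimates based on Hölder error bounds give only the order $n^{-1/2}$ for this problem. See Borwein et al. [2] for averaged iterations and He et al. [9, Theorem 4.1] for Polyak's stepsize. He et al. also show that a worst-case orbit on a quadratic is unstable, and they observe faster convergence after the iterates leave it. Chaotic behavior of fast gradient methods is studied in [17], and cycles of Polyak's method with an underestimated optimal value appear in [13]. Davis, Drusvyatskiy and Jiang [6] (see also [5]) obtain nearly linear convergence under fourth-order growth. Their method is a different one, which inserts short constant steps, and it assumes more smoothness than squared distances have. To our knowledge, neither the improved exponent for the unmodified deterministic rule nor the threshold was known.

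The proof rests on the following picture. At distance $\varepsilon$ from the solution, the position of the iterate across the gap between the sets nearly follows a one-dimensional map. For $\rho>\rho_*$ this map has an attracting two-cycle. For $\rho<\rho_*$ it is expanding, and about once in $1/\varepsilon$ iterations it produces a step that reduces the error by a fixed factor. To make this rigorous we adapt the inequality of Lasota and Yorke [10] to weighted curves, in the spirit of Dolgopyat [8]. Discarding thin critical strips of summable measure is an idea used by Blumenthal [1].

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $P_Q$ and $N_Q$ for the metric projection and the normal cone of a closed convex set $Q$.

Suppose that $0\in Q$ and $v=(I-P_Q)Lx\ne0$. Then $\langle L^*v,x\rangle\ge\|v\|^2$. Hence, for $\rho\in(0,1)$, the point $u=x-\rho\|v\|^2\|L^*v\|^{-2}L^*v$ satisfies
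$$\|u\|^2\le\|x\|^2-\|u-x\|^2. \tag{2.1}$$

Suppose that the boundary of $Q\subset\mathbb R^d$ is a $C^\infty$ hypersurface near one of its points. Near that point the signed distance $g$ is $C^\infty$, and
$$\|\nabla g\|=1,\qquad \nabla^2g\,\nabla g=0,\qquad x-P_Qx=\max\{g(x),0\}\nabla g(x).$$

We use two standard facts from one-dimensional dynamics. Total variation is denoted by $\operatorname{Var}$.

**Lemma 2.1** (cf. [10])**.** *Let $g\ge0$ be piecewise $C^1$ with bounded derivative on a bounded open interval, and let $\beta>\sup g$. There is $C$ such that every compactly supported, piecewise $C^1$, vector-valued function $f$ satisfies*
$$\operatorname{Var}(gf)\le\beta\operatorname{Var}f+C\int\|f\|.$$

*Proof.* Away from the jumps of $g$, use the product rule. At a jump, label the two sides so that $g_1>g_2$. The jump of $gf$ is at most $g_1\|f_1-f_2\|+(g_1-g_2)\|f_2\|$. Choose a short adjacent open interval $I$ on side 2 on which $g+g_1-g_2\le\beta$, and use $\|f_2\|\le\operatorname{Var}_If+|I|^{-1}\int_I\|f\|$. The intervals for different jumps can be taken disjoint. ∎

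**Lemma 2.2** ([7, Chapter III, §2])**.** *Let $T$ be a continuous map of the circle, and let $\Lambda$ be a proper compact subset with $T(\Lambda)\subset\Lambda$. Suppose that $T$ has a Lipschitz derivative near $\Lambda$ and that $|(T^N)'|>1$ on $\Lambda$ for some $N$. Then $\Lambda$ has measure zero.*

## 3. Main results

We write points of $\mathbb R^d$, $d\ge2$, as $x=(\xi,y)\in\mathbb R\times\mathbb R^{d-1}$, and make the following assumptions.

- **(A1)** $H_1=\mathbb R^d$, $H_2=\mathbb R^d\times\mathbb R^d$, $Lx=(x,x)$, $A_1=A_2=B_1=0$ and $B_2=N_{Q_1\times Q_2}$.
- **(A2)** $Q_1,Q_2$ are closed convex sets whose boundaries are $C^\infty$ hypersurfaces near $0$ and pass through $0$ with outer normals $(1,0)$ and $(-1,0)$. Their signed distances thus have the form
$$g_1=\xi+q_1(y)+O(\|x\|^3),\qquad g_2=-\xi+q_2(y)+O(\|x\|^3),$$
with quadratic forms $q_i$. We assume that $q=(q_1+q_2)/2$ is positive definite.
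- **(A3)** $h$ is of class $C^3$ and $\nabla h$ is a contraction.

The only solution of (1.1) is then $0$, and (1.2) takes the following form.

**Algorithm 3.1.** Given $\rho\in(0,1)$, $\{\alpha_n\}\subset[0,1)$ and $x_1\in\mathbb R^d$, put
$$u_n=x_n-\gamma_n(2x_n-P_{Q_1}x_n-P_{Q_2}x_n),\qquad x_{n+1}=\alpha_n\nabla h(u_n)+(1-\alpha_n)u_n,$$
where $\gamma_n=\rho$ if $x_n=0$, and otherwise
$$\gamma_n=\rho\,\frac{\|x_n-P_{Q_1}x_n\|^2+\|x_n-P_{Q_2}x_n\|^2}{\|2x_n-P_{Q_1}x_n-P_{Q_2}x_n\|^2}.$$

Fix $K\ge1$. The initial point will range over a segment
$$S=\{(\xi,y_1):|\xi|\le Kr_0\},\qquad r_0=\|y_1\|>0,$$
with $r_0$ small. We fix $r\in[0,r_0/2]$ and assume $\alpha_n\le r^3$ for all $n$, so $r=0$ means no viscosity. Constants may depend on $Q_1,Q_2,h,\rho,K$, but not on $y_1$, $r$ or $\{\alpha_n\}$. In the proofs, $o(1)$ refers to $r_0\to0$ and is uniform in the same sense. Enlarging $K$ changes relative lengths by a constant factor, so we may assume that $K$ is large in terms of $q$ and $\rho$.

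**Remark 3.2.** For $r>0$ we analyze a truncated iteration. Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Replace $\alpha_n$ by $\alpha_n\chi(\|x_n\|/r)$ for $n\le c_1r^{-2}$, and by $0$ afterwards. Nothing changes until $\|x_n\|\le r$ or $n>c_1r^{-2}$. If $c_1$ is small, (2.1) and induction give
$$\sum_n\|x_{n+1}-u_n\|\le r/2,\qquad \|x_n\|\le\|x_k\|+r/2\quad(n\ge k). \tag{3.1}$$
In particular, $\|x_n\|\le3Kr_0$ for all $n$.

We begin with the one-dimensional map. Put $\eta=1-\rho$ and
$$T(t)=\begin{cases}\eta t-\rho/t,&0<|t|\le1,\\ \eta t-\rho\operatorname{sgn}t,&|t|\ge1.\end{cases}$$
At $\pm1$ we let $T'=\eta$, the smaller one-sided derivative.

**Lemma 3.3.**

(i) *If $\rho<\rho_*$, there are $\lambda_0>1$ and a smooth $w>0$ on $\mathbb R$, equal to a multiple of $|t|^{-11/10}$ for large $|t|$, such that $w(T(t))T'(t)\ge\lambda_0w(t)$ for $t\neq0$. The points that are eventually mapped to $0$ are dense.*

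(ii) *If $\rho>\rho_*$, there is a compact interval $I\subset(1,\infty)$ with $T(I)\subset(-1,0)$ and $T^2(I)\subset\operatorname{int}I$. Almost every orbit enters the interior of $I\cup(-I)$.*

*Proof.* Extend the odd map $T$ continuously to the circle $\mathbb R\cup\{\infty\}$ by $T(0)=T(\infty)=\infty$. For $0\le s<\rho/\eta$, put $a=\rho-\eta s$ and $G(s)=\rho/a-\eta a$. The function $G$ is increasing, strictly convex and unbounded. Moreover $G(0)=1-\rho\eta$ and
$$G(s)-s=\frac{\rho}{\eta a}\big((2-\rho)a^2-a+\eta\big). \tag{3.2}$$
If $1\le s<\rho/\eta$, then $T(s)=-a\in(-1,0)$ and $T^2(s)=G(s)$. The discriminant $1-4(2-\rho)(1-\rho)$ in (3.2) has the sign of $\rho-\rho_*$.

If $\rho<\rho_*$, then $G(s)>s$ throughout, and we let $\Lambda$ be the whole circle.

If $\rho>\rho_*$, then $G(1)>1$. Also $G(s)<s$ when $a=1/(4-2\rho)$, and this $s$ exceeds $1$ because $a<2\rho-1$. So $G$ has two fixed points $1<s_-<s_+$, with $G'(s_-)<1<G'(s_+)$. Let $I$ be a small interval around $s_-$, and let $\Lambda$ be the set of points whose orbits avoid the interior of $I\cup(-I)$. This set is compact, forward invariant and disjoint from $\pm[1,s_+)$.

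The function
$$\psi(t)=\log\frac{T'(t)(1+t^2)}{1+T(t)^2}$$
extends to a bounded lower semicontinuous function on the circle. Write $\Sigma_n\psi=\sum_{j=0}^{n-1}\psi\circ T^j$. We claim that every $t\in\Lambda$ has $\Sigma_n\psi(t)>0$ for some $n$.

This is clear if the orbit reaches $\infty$, where $\psi=-\log\eta>0$, or reaches $\pm s_+$. Otherwise put $E(t)=|tT'(t)/T(t)|$ and cut the orbit into consecutive blocks as follows.

If a block starts at $t$ with $|t|\notin[1,\rho/\eta)$, it consists of this point alone. Then $E(t)$ equals $(\eta t^2+\rho)/|\eta t^2-\rho|$ or $\eta|t|/(\eta|t|-\rho)$, and so exceeds $1$.

If $s_0=|t|\in[1,\rho/\eta)$, the numbers $s_j=G^j(s_0)$ increase until a first $s_k>\rho/\eta$. The block then consists of $2k+1$ points. Convexity gives
$$G'(s_0)\ge\frac{s_1-G(0)}{s_0},\qquad G'(s_j)\ge\frac{s_{j+1}-s_j}{s_j-s_{j-1}}\quad(0<j<k).$$
Since $0<T(s_k)<\eta(s_k-s_{k-1})$, the product of $E$ over the block is
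$$\frac{s_0\,\eta\,(G^k)'(s_0)}{T(s_k)}\ge\frac{s_1-G(0)}{s_1-s_0}\ge1+\frac{\rho\eta}{s_1}.$$

Thus every block contributes a factor greater than $1$. A bounded orbit is also bounded away from $0$, so all its factors exceed a fixed number greater than $1$. An unbounded orbit descends infinitely often, by one-point blocks, through a fixed compact set on which $E\ge1+c$. In both cases the products of $E$ tend to infinity along times at which the orbit lies in a compact subset of $\mathbb R\setminus\{0\}$. The claim follows, because $\psi-\log E$ is the increment of $\log(|t|/(1+t^2))$ along the orbit.

By lower semicontinuity, compactness and concatenation, there is one $N$ with $\Sigma_N\psi>0$ on $\Lambda$. Lemma 2.2 now proves (ii).

For (i), write $\psi$ as an increasing limit of continuous functions. By compactness, one of them, $\tilde\psi$, has $\Sigma_N\tilde\psi>0$ on the circle. The function $f=N^{-1}\sum_{j<N}\Sigma_j\tilde\psi$ satisfies
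$$\tilde\psi+f\circ T-f=N^{-1}\Sigma_N\tilde\psi.$$
Hence $T$ uniformly expands the weight $w_0=e^f/(1+t^2)$. After a uniformly small change of $f$, the weight $w_0$ is smooth and is a multiple of $t^{-2}$ for large $|t|$.

Put $w(t)=w_0(t)k(|t|)$. Here $k$ is smooth, equals $1$ on $[0,R]$, and satisfies $0\le sk'(s)/k(s)\le9/10$, with equality on the right for large $s$. For $|t|\le R$ the expansion does not decrease. For $|t|>R$ and $R$ large, it is at least $\eta|t/T(t)|^{11/10}\ge\eta^{-1/10}$.

Finally, $\int w<\infty$. An interval containing no preimage of $0$ would have images of unbounded $w$-length, which is impossible. ∎

Next we relate Algorithm 3.1 to $T$. On the region
$$\mathcal R=\{x:\ 0<\|y\|\le3Kr_0,\ |\xi|\le K\|y\|\}$$
define
$$\sigma=\frac{g_1-g_2}2,\quad D=\frac{g_1+g_2}2,\quad t=\frac\sigma D,\quad\varepsilon=\|y\|,\quad\tau=(t^2+\varepsilon^2)^{1/2}.$$
Thus $g_1=D(1+t)$ and $g_2=D(1-t)$.

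Substitute $x=\varepsilon_0(\xi',y')$ with $\|y'\|\asymp1$. As $\varepsilon_0\to0$, the pair $(\varepsilon_0t,y')$ converges with all derivatives to the diffeomorphism $(\xi'/q(y'),y')$. Hence $(t,y)$ are coordinates on $\mathcal R$, with
$$|t|\le C/\varepsilon,\qquad \partial\xi/\partial t=(1+O(\varepsilon))q(y). \tag{3.3}$$

We write $f=\mathcal O(b)$ if, in these coordinates,
$$|\partial_t^j\partial_y^kf|\le Cb\,\tau^{-j}\varepsilon^{-k}\qquad(j+k\le2).$$
The same substitution shows that $x=\mathcal O(\varepsilon)$. Consequently, a smooth function of $x$ that vanishes to order $k$ at $0$ is $\mathcal O(\varepsilon^k)$.

A superscript $+$ denotes the value at the next iterate. We also put
$$\nu=\|\nabla q(y)\|\asymp\varepsilon,\qquad m=\frac{\rho^2q(y)\,q(\nabla q(y))}{\nu^4},\qquad W=1+\frac{t^2}{\nu^2},\qquad\Psi=1-\frac\rho W+\frac m{W^2}.$$
The function $m$ is positive, smooth and homogeneous of degree $0$, and $\Psi\ge\eta$.

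**Lemma 3.4.** *For $x\in\mathcal R$ we have $|\xi^+|\le K\|y^+\|$, and all points of the segment $[y,y^+]$ have norm $\asymp\varepsilon$. In particular, all iterates lie in $\mathcal R$. Moreover:*

(i) *If $|t|\ge1$, then $\gamma=\rho$, $\|u-x\|\asymp\varepsilon^2|t|$, $y^+=y+\mathcal O(\varepsilon^2)$ and $t^+=T(t)+\mathcal O(\varepsilon|t|)$.*

(ii) *If $|t|\le1$, then $\gamma\asymp\tau^{-2}$, $\|u-x\|\asymp\varepsilon^2/\tau$, and*
$$y^+=y-\frac{\rho\,q(y)\nabla q(y)}{t^2+\nu^2}+\mathcal O(\varepsilon^2),\qquad t^+=\frac1\Psi\Big(t-\frac{\rho t(1+t^2)}{t^2+\nu^2}\Big)+\mathcal O(\varepsilon/\tau). \tag{3.4}$$

*Proof.* By (A2),
$$D=q(y)+\mathcal O(\varepsilon^3),\quad\nabla D=(0,\nabla q(y))+\mathcal O(\varepsilon^2),\quad\nabla\sigma=(1,0)+\mathcal O(\varepsilon).$$
Since $\|\nabla g_i\|=1$, we have $\nabla\sigma\perp\nabla D$ and $\|\nabla\sigma\|^2+\|\nabla D\|^2=1$.

In both cases below, $u=\mathcal O(\varepsilon)$. The truncated viscosity term is therefore $\mathcal O(\varepsilon^3)$, because $r\le2\|x\|$ on its support. Also $D^+=q(y^+)+\mathcal O(\varepsilon^3)$.

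For $t\ge1$ we have $u-x=-\rho D(1+t)\nabla g_1=\mathcal O(\varepsilon^2t)$. Its $y$-component is $\mathcal O(\varepsilon^3t)=\mathcal O(\varepsilon^2)$. Taylor's formula gives $\sigma^+=D\,(T(t)+\mathcal O(\varepsilon t))$, and $D^+=D(1+\mathcal O(\varepsilon))$. The case $t\le-1$ is symmetric. This proves (i). The cone condition follows from $\xi^+=\eta\xi+O(\varepsilon^2)$.

For $|t|\le1$,
$$u-x=-2\gamma D\,(t\nabla\sigma+\nabla D),\qquad\gamma=\frac{\rho(1+t^2)}{2\|t\nabla\sigma+\nabla D\|^2}.$$
By orthogonality, $\|t\nabla\sigma+\nabla D\|^2=(t^2+\nu^2)(1+\mathcal O(\varepsilon))$. This gives the sizes of $\gamma$ and $u-x$. The $y$-component of $t\nabla\sigma+\nabla D$ is $\nabla q(y)+\mathcal O(\varepsilon\tau)$, which gives the formula for $y^+$. Expanding $q(y^+)$ yields $D^+=q(y)(\Psi+\mathcal O(\varepsilon))$. Furthermore,
$$\sigma^+=tD-2\gamma Dt\|\nabla\sigma\|^2+\mathcal O\Big(\frac{\varepsilon^4}{\tau^2}+\varepsilon^3\Big)=q(y)\Big(t-\frac{\rho t(1+t^2)}{t^2+\nu^2}+\mathcal O(\varepsilon/\tau)\Big).$$
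Division gives $t^+$.

By convexity, $q\ge(\eta-O(\varepsilon))q(y)$ on $[y,y^+]$. Since $\xi=O(\varepsilon^2)$, (2.1) gives $\|x^+\|\le2\varepsilon$. The cone condition follows once $K$ is large in terms of $q$ and $\rho$. ∎

In the next three lemmas we assume $\rho<\rho_*$. We use the coordinates
$$\theta=\int_0^tw,\qquad Y=\varepsilon^{-2/3}y.$$
The variable $\theta$ ranges over a bounded interval. On it, $T$ becomes a map $\widehat T$ with $\widehat T'\ge\lambda_0$. Let $F:(\theta,Y)\mapsto(\theta^+,Y^+)$ be one step of the iteration. It may depend on $n$, but all estimates are uniform in $n$.

For small $t$, the main part of $t^+$ in (3.4) is $-(\rho/\nu)\Theta(t/\nu)$, where, with $W=1+z^2$,
$$\Theta(z)=\frac{zW}{W^2-\rho W+m},\qquad\Theta'(z)=\frac{-W^3+(2-\rho)W^2+3mW-2m}{(W^2-\rho W+m)^2}.$$
The cubic in the numerator has the signs $+,-,+,-$ at $W=-\infty,0,1,+\infty$. It therefore has exactly one root greater than $1$, and this root is simple. So $\Theta'$ has exactly two zeros $\pm z_*(y)$, both simple, and $z_*$ is smooth and homogeneous of degree $0$. Uniformly in $y$,
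$$|\Theta'(z)|\ge c\zeta/W,\qquad \zeta=\min\{1,\,||z|-z_*|\}. \tag{3.5}$$
We define the *fold set* by $\mathcal F=\{\,||t|/\nu-z_*|<\varepsilon^{1/10}\}$.

**Lemma 3.5.**

(i) *Fix $b\in(0,1)$. On each of the regions $b\le\pm t\le1$ and $\pm t\ge1$, the map $\widehat T$ is bounded in $C^2$, and $F(\theta,Y)-(\widehat T(\theta),Y)$ is $o(1)$ in $C^2$.*

(ii) *There is $b_0>0$ such that, on $\{|t|\le b_0\}\setminus\mathcal F$, the derivative $J=\partial\theta^+/\partial\theta$ satisfies*
$$|J|\ge c\tau^{-4/5},\qquad\|\partial_Y\theta^+\|+\|\nabla Y^+\|\le C\tau^{2/15}|J|,\qquad\|\nabla^2F\|\le C\tau^{-2/5}J^2.$$

*Here $\nabla$ refers to the variables $(\theta,Y)$.*

*Proof.* In an $\mathcal O$-estimate, each $Y$-derivative costs a factor $C\varepsilon^{-1/3}$.

(i) By Lemma 3.4, the difference is $\mathcal O(\varepsilon)$, with constants depending on $b$. Each $\theta$-derivative costs at most $C(1+|t|)^{1/10}\le C\varepsilon^{-1/10}$. So the $C^2$ norm is $O(\varepsilon^{1/3})$. Near either end of the $\theta$-interval, $p=|t|^{-1/10}$ is an affine function of $\theta$. There $\widehat T$ reads $p\mapsto p(\eta-\rho p^{10})^{-1/10}$, which is bounded in $C^2$.

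(ii) By (3.4), $t^+=-(\rho/\nu)\Theta(t/\nu)+\mathcal O(\tau+\varepsilon/\tau)$. Thus (3.5) gives
$$|\partial_tt^+|\ge\tau^{-2}\big(c\zeta-C\tau^2-C\varepsilon\big).$$
Outside $\mathcal F$, either $\zeta=1$, or $\tau\asymp\varepsilon$ and $\zeta\ge\varepsilon^{1/10}$. For small $b_0$ it follows that $|\partial_tt^+|\ge c\tau^{-19/10}$.

Next, $t^+=\mathcal O(1/\tau)$ everywhere in the region, and $t^+=T(t)+\mathcal O(\varepsilon/\tau^2)$ where $|t|\ge\varepsilon$. Hence
$$\|\partial_Yt^+\|\le C\varepsilon^{2/3}\tau^{-2}\le C\tau^{-4/3},\qquad\|\nabla^2t^+\|\le C\tau^{-3}.$$
Since $|t^+|\le C/\tau$, we have $w(t^+)\ge c\tau^{11/10}$ and $|w'(t^+)|/w(t^+)^2\le C\tau^{-1/10}$. As $|J|\asymp w(t^+)|\partial_tt^+|$, the bounds on $J$ and $\partial_Y\theta^+$ follow. So does
$$\frac{\|\nabla^2\theta^+\|}{J^2}\le C\Big(\frac{\|\nabla^2t^+\|}{w(t^+)|\partial_tt^+|^2}+\frac{|w'(t^+)|}{w(t^+)^2}\Big)\le C\tau^{-3/10}.$$
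Finally, $y^+-y=\mathcal O(\varepsilon^2/\tau)$, so $Y^+-Y=\mathcal O(\varepsilon^{4/3}/\tau)$. This gives $\|\nabla Y^+\|\le C\tau^{-2/3}$ and $\|\nabla^2Y^+\|\le C\tau^{-2}$, which imply the remaining bounds. ∎

A *weighted curve* is a continuous, piecewise $C^2$ graph $Y=Y(\theta)$ in $\mathcal R$ with $\|dY/d\theta\|\le1$, carrying a measure $\varphi\,d\theta$, where $\varphi>0$ is piecewise $C^1$. Put
$$X=(X_\theta,X_Y)=\varphi\cdot(1,dY/d\theta),$$
extended by zero, and use the norm $|X|=|X_\theta|+\|X_Y\|$. Note that $\sup|X|\le\operatorname{Var}X$. For a finite family of weighted curves, let $M$ be the total mass and $V$ the sum of the numbers $\operatorname{Var}X$. All curves below consist of iterates, so their images remain in $\mathcal R$.

The centers and the boundaries of the two parts of $\mathcal F$ have the form $t=k(Y)$ with $\|\nabla k\|\le C\varepsilon^{2/3}$. Along a weighted curve, $t-k(Y)$ therefore increases at a rate at least $c$. Hence $\mathcal F$ meets the curve in at most two arcs. Moreover, for any family,
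$$\operatorname{mass}(\mathcal F\cap\{\varepsilon\le s\})\le CVs^{11/10},\qquad\text{and the distribution of $t$ has density at most }CV. \tag{3.6}$$

**Lemma 3.6.** *There are $\beta<1$ and $C$ with the following property. Delete $\mathcal F$ from a family, and possibly also one strip $\{|t|\le s\}$ with $0<s\le6Kr_0$. Then $F$ maps the remainder to a family of weighted curves with $V^+\le\beta V+CM$.*

*Proof.* It suffices to treat one curve. We choose $b\le b_0$ small, and then $r_0$ small, so that all deletions occur in $\{|t|<b\}$. By Lemma 3.5, $\theta^+$ is strictly monotone on each remaining arc. The slope of the image is at most $\lambda_0^{-1}+o(1)$ where $|t|\ge b$, and at most $Cb^{2/15}$ elsewhere. So the images are weighted curves.

With $A=\nabla F$, the new field at the image point is
$$\Phi(A,X)=\frac{X_\theta^2\,AX}{(AX)_\theta\,|(AX)_\theta|},\qquad\Phi(A,0)=0.$$
Variation is unchanged by monotone reparametrization. Therefore $V^+$ is the variation in $\theta$ of $\mathbf 1\,\Phi(A,X)$, where $\mathbf 1$ is the indicator of the remaining arcs.

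Put $g=1/\widehat T'$ for $|t|>b$ and $g=0$ otherwise, and write
$$\mathbf 1\,\Phi(A,X)=(gX_\theta,\ g^2X_Y)+R(\theta,X).$$
Fix $\beta_0\in(\lambda_0^{-1},1)$. By Lemma 2.1, the first term has variation at most $\beta_0V+C_bM$.

The remainder $R$ is positively homogeneous in $X$ on the convex cone $\|X_Y\|\le X_\theta$. We estimate it in three parts.

- Where $|t|>b$, it equals $\Phi(A,X)-\Phi(\operatorname{diag}(\widehat T',I),X)$. By Lemma 3.5(i), its Lipschitz constant in $X$ is $o(1)$, and $|\partial_\theta R|\le o(1)|X|$.
- On the remaining arcs with $|t|\le b$, Lemma 3.5(ii) gives $\|A\|\le C|J|$ and $|(AX)_\theta|\asymp|J||X|$. The Lipschitz constant is thus at most $C/|J|\le Cb^{4/5}$. Also $|\partial_\theta R|\le C|X|\,\|\nabla^2F\|/J^2\le C|X||t|^{-2/5}$.
- For fixed $X$ there are at most ten jumps, at $t=\pm1$, at $t=\pm b$ and at the ends of the deleted arcs. Each has size at most $(Cb^{4/5}+o(1))|X|$.

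It follows that $R(\theta,X(\theta))$ has variation at most $(Cb^{3/5}+o(1))V$, with $C$ independent of $b$. For small $b$ and $r_0$, this coefficient is less than $(1-\beta_0)/2$. ∎

Let $\mathbb P$ be the probability measure on $S$ that is uniform in $t$. By (3.3), it is comparable to relative length. It makes $S$ a weighted curve with $\varphi$ a constant multiple of $1/w$ and $V\le Cr_0^{-1/10}$.

Call an initial point *alive at time $n$* if $x_1,\dots,x_{n-1}\notin\mathcal F$. The $n$th iterates of these points form a family. By Lemma 3.6, its variation satisfies
$$V_n\le C(1+r_0^{-1/10}\beta^n). \tag{3.7}$$

**Lemma 3.7.** *For $0<s\le6Kr_0$ and $k,l\ge1$,*
$$\mathbb P\big(\text{alive at time }k+l,\ \text{and }|t_i|>s\text{ for }k\le i<k+l\big)\le Ce^{-csl}.$$

*Proof.* From time $k$ on, delete the strip $\{|t|\le s\}$ as well as $\mathcal F$ at every step. Let $(M,V)$ and $(M',V')$ belong to two times that are $N$ steps apart. By Lemma 3.6, there is $C_0$ such that $V'\le V/2+C_0M$ for all large $N$.

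Divide the $\theta$-interval into cells of equal length $\ell\le1/(4C_0+1)$. By Lemma 3.3(i), each cell contains a compact interval $I$ with the following property: for some $j\ge0$, the images $\widehat T^i(I)$ with $i<j$ avoid $0$, and $\widehat T^j(I)$ contains $0$ in its interior. Take $N$ larger than all these $j$.

Consider a curve that lies over a whole cell. By Lemma 3.5(i), its part over $I$ follows $\widehat T$ for $j$ steps up to an error $o(1)$, with bounded derivative. So a portion of $\theta$-length at least $c_2s$ lands in the strip and is deleted. Here $c_2>0$ is a constant.

Every curve therefore loses mass at least $c_2s\sum_{\rm cells}\inf\varphi$. On each cell, $\inf\varphi\ge\ell^{-1}\int\varphi-\operatorname{Var}\varphi$. Hence
$$M'\le M-c_2s(M/\ell-V).$$
For $c_2s\le1/4$, the two inequalities give
$$M'+4c_2sV'\le(1-c_2s)(M+4c_2sV).$$
By (3.7), $M+4c_2sV\le C$ at time $k$. Iterating proves the lemma. ∎

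We can now state the main results. Relative length is measured in the segment $S$.

**Theorem 3.8.** *Assume (A1) and (A2), and let $\alpha_n\equiv0$. Let $\{x_n\}$ be generated by Algorithm 3.1 from $x_1\in S$, with $r_0$ sufficiently small.*

(i) *Let $0<\rho<\rho_*$. For $x_1$ outside a set of relative length at most $Cr_0^{1/20}$, and all large $n$,*
$$\frac c{n\log^2n}\le\|x_n\|\le\frac{C\log^2n}n,\qquad\frac{cn^2}{\log^4n}\le\max_{k\le n}\gamma_k\le Cn^2\log^4n.$$

(ii) *Let $\rho_*<\rho<1$. For $x_1$ outside a set whose relative length tends to $0$ with $r_0$, the sequence $\{\gamma_n\}$ is bounded, and $\|x_n\|\asymp n^{-1/2}$ for all large $n$.*

**Theorem 3.9.** *Assume (A1)–(A3). Let $r_0$ be sufficiently small, $0<r\le r_0/2$ and $0\le\alpha_n\le r^3$. For $x_1\in S$, let $N(r)$ be the first index at which Algorithm 3.1 gives $\|x_n\|\le r$.*

(i) *If $0<\rho<\rho_*$, then $N(r)\le Cr^{-1}\log^2(1/r)$ outside a set of relative length at most $Cr_0^{1/20}$.*

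(ii) *If $\rho_*<\rho<1$, then $N(r)\ge cr^{-2}$ outside a set whose relative length tends to $0$ with $r_0$.*

*Proof of Theorems 3.8 and 3.9.* We treat the two ranges of $\rho$ separately.

**Case 1: $\rho<\rho_*$.** Put $n(s)=\lceil C_1s^{-1}\log^2(1/s)\rceil$, with $C_1$ large. We first show that
$$\mathbb P\big(\text{alive at time }n(s),\ \|x_{n(s)}\|>s\big)\le s\qquad(s>0,\ r\le s\le6Kr_0). \tag{3.8}$$
On this event, (3.1) shows that all earlier iterates have norm greater than $s/2$. If $|t_k|\le s$ at such a time, then $\tau_k\le C\varepsilon_k$. Lemma 3.4(ii) and (2.1) then give $\|u_k\|\le(1-c)\|x_k\|$. If this happens $p$ times, then $s<(1-c)^p+r/2$, so $p\le C\log(1/s)$.

Split the times before $n(s)$ into $\lfloor C\log(1/s)\rfloor+1$ nearly equal intervals. On one of them, $|t_k|>s$ throughout. By Lemma 3.7, the probability is at most $C\log(1/s)\,s^{cC_1}$. This proves (3.8).

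Next we bound the mass lost to the fold set. Choose $s_0\in[3Kr_0,6Kr_0)$ and put $s_j=2^{-j}s_0$. If $r>0$, choose $s_0$ so that some $s_j$ equals $r$, and stop there. Put $n_0=1$ and $n_j=n(s_j)$ for $j\ge1$.

Let $\mathcal E$ consist of the events (3.8) for the levels $s_j$, together with the points that enter $\mathcal F$ before time $n(r)$, or at any time if $r=0$. Outside the events (3.8), a point alive at a time $n\in[n_j,n_{j+1})$ has $\varepsilon_n\le2s_j$. By (3.6) and (3.7),
$$\mathbb P(\mathcal E)\le\sum_js_j+C\sum_j\sum_{n_j\le n<n_{j+1}}V_n\,s_j^{11/10}\le Cr_0^{1/10}\log^2(1/r_0)\le Cr_0^{1/20}.$$
Outside $\mathcal E$ we have $\|x_{n_j}\|\le s_j$ for every $j$. For $r>0$, this proves Theorem 3.9(i) by Remark 3.2, since $n(r)\le c_1r^{-2}$. For $r=0$, it proves the upper bound on $\|x_n\|$, since the norms decrease.

For the remaining bounds let $r=0$, and put $s=2^{-j}j^{-2}$ with $j$ large. By Lemma 3.4, $\varepsilon^+\ge c_3\varepsilon$ for a constant $c_3\in(0,1)$, and
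$$\|y^+-y\|\le Cs\Big(s+\frac{s^2}{t^2+s^2}\Big)\qquad\text{whenever }\varepsilon\le s.$$
Suppose that $\varepsilon_n\le c_3s/2$ for some $n\le2^j$. Just after its last earlier value above $s$, the sequence $\varepsilon_i$ is at least $c_3s$. It must then fall by at least $c_3s/2$, so
$$\sum_{i\le2^j}\Big(s+\frac{s^2}{t_i^2+s^2}\Big)\ge c.$$
By (3.6), the integral of this sum over $S\setminus\mathcal E$ is at most $Cj^{-2}\sup_nV_n$. Markov's inequality and the Borel–Cantelli lemma show that, almost everywhere outside $\mathcal E$,
$$\varepsilon_n\ge c/(n\log^2n)\quad\text{for all large }n.$$
This gives the lower bound on $\|x_n\|$. Since $\gamma_n\le C\varepsilon_n^{-2}$, it also gives the upper bound on the stepsizes.

Finally, apply Lemma 3.7 with $k=l=2^j$ and $s=j2^{-j}$. Almost everywhere outside $\mathcal E$, for all large $j$, some $i\in[2^j,2^{j+1})$ satisfies
$$|t_i|\le j2^{-j}. \tag{3.9}$$
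At that time $\tau_i\le Cj^22^{-j}$, so $\gamma_i\ge c4^jj^{-4}$. This completes Case 1.

**Case 2: $\rho>\rho_*$.** Let $I$ be as in Lemma 3.3(ii). By Lemma 3.4, $t^+=T(t)+O(\varepsilon)$ and $\varepsilon^+=(1+O(\varepsilon))\varepsilon$ on compact subsets of $\{t\ne0\}$. So once $t_n\in\pm I$, it returns there at every second step. We then call the run *trapped*.

We show that all but a proportion $o(1)$ of the runs are trapped while $\varepsilon_n=(1+o(1))r_0$. Let $I_0=[2,3/\eta-1)$ and $\delta>0$. By Lemma 3.3(ii), there is a compact $\Omega\subset I_0$ with $|I_0\setminus\Omega|<\delta$, all of whose $T$-orbits enter the interior of $I\cup(-I)$. By compactness, for small $r_0$, every run that enters a fixed neighborhood of $\Omega$ is trapped after boundedly many further steps.

For $t\ge1$ we have $t^++1=\eta(t+1)(1+O(\varepsilon))$. Given $t_1\ge2$, choose $k$ such that $\bar t=\eta^k(t_1+1)-1\in I_0$. Then $k=O(\log(1/r_0))$, so $t_{k+1}=\bar t+o(1)$ and $\varepsilon_{k+1}=(1+o(1))r_0$. The values $t_1\le C/r_0$ with $\bar t\notin\Omega$ have total length at most $C\delta/r_0$, by summing a geometric series. Negative $t_1$ are treated in the same way. The exceptional probability is thus at most $C\delta+o(1)$, and $\delta$ is arbitrary.

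Along a trapped run, $|t_n|\asymp1$, so $\gamma_n\le C$ and $g_i(x_n)=O(\varepsilon_n^2)$. The $y$-components of $\nabla g_i$ are $O(\varepsilon_n)$, and the truncated viscosity term is $O(\varepsilon_n^3)$. Hence $\|y_{n+1}-y_n\|\le C\varepsilon_n^3$, and
$$\varepsilon_{n+1}^{-2}\le\varepsilon_n^{-2}+C.$$
For $r>0$, we have $\varepsilon_n^{-2}\le2r_0^{-2}\le r^{-2}/2$ up to the time of trapping. So $\varepsilon_n>r$ for $n\le cr^{-2}$, which proves Theorem 3.9(ii).

For $r=0$, we get $\|x_n\|\ge cn^{-1/2}$ for large $n$. By (2.1) and Lemma 3.4, $\|x_{n+1}\|^2\le\|x_n\|^2-c\|x_n\|^4$, which gives the matching upper bound. ∎

**Remark 3.10.** The cone $|\xi|\le K\|y\|$ fills an arbitrarily large proportion of each ball centered at $0$ when $K$ is large. By Fubini's theorem, the following sets of initial points therefore have Lebesgue density one at the solution when $\alpha_n\equiv0$:

- for $\rho<\rho_*$, those with $\|x_n\|=n^{-1+o(1)}$ and $\max_{k\le n}\gamma_k=n^{2+o(1)}$ as $n\to\infty$;
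- for $\rho>\rho_*$, those with $\|x_n\|\asymp n^{-1/2}$ and $\sup_n\gamma_n<\infty$.

## 4. Applications

### 4.1. Split feasibility problem with two output sets

Consider the problem of finding $x\in\mathbb R^d$ with $L_ix\in C_i$ for $i=1,2$, where the sets $C_i$ are closed and convex and $L_iL_i^*=I$. Put $Q_i=L_i^{-1}C_i$. Then
$$x-P_{Q_i}x=L_i^*(I-P_{C_i})L_ix,$$
and $L_i^*$ is an isometry. Hence (1.2), with $L=(L_1,L_2)$, $B_2=N_{C_1\times C_2}$, the other operators zero and $\rho_n\equiv\rho$, coincides with Algorithm 3.1. Both theorems apply whenever $Q_1,Q_2$ satisfy (A2) and $h$ satisfies (A3).

### 4.2. Minimization with Polyak's stepsize

The function $f=\frac12\operatorname{dist}^2(\cdot,Q_1)+\frac12\operatorname{dist}^2(\cdot,Q_2)$ is convex and has a Lipschitz gradient. With $\alpha_n\equiv0$ and $\omega=2\rho$, Algorithm 3.1 becomes
$$x_{n+1}=x_n-\omega\frac{f(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n).$$

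**Theorem 4.1.** *Assume (A2). For a set of initial points of density one at $0$,*
$$\min_{k\le n}f(x_k)=n^{-4+o(1)}\ \text{ if }0<\omega<3-\sqrt2,\qquad\min_{k\le n}f(x_k)\asymp n^{-2}\ \text{ if }3-\sqrt2<\omega<2.$$

*Proof.* On $\mathcal R$ we have $f\asymp\varepsilon^4(1+t^2)$ and $\varepsilon\asymp\|x\|$. Apply Theorem 3.8 and argue as in Remark 3.10. For the upper bounds, use the times (3.9) in the first case, and the boundedness of $t_n$ in the second. ∎

The general bound of [9, Theorem 4.1] for a Lipschitz gradient and fourth-order growth is $O(n^{-2})$. For the functions considered here, it is therefore attained by most nearby starts when $\omega>3-\sqrt2$. For Polyak's original choice $\omega=1$, most nearby starts achieve twice that exponent.

## 5. An example

Let $Q_1,Q_2$ be the unit discs centered at $(-1,0)$ and $(1,0)$. Then (A2) holds with $q(y)=y^2/2$.

For $\rho=4/5$, the quadratic in (3.2) has the roots $1/2$ and $1/3$. The first gives the cycle $T(3/2)=-1/2$, $T(-1/2)=3/2$, with multiplier $17/25$. At these two values of $t$, the stepsizes are $4/5$ and $2+O(\varepsilon)$. Without viscosity, most runs that start near the origin have error of order $n^{-1/2}$.

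For $\rho=0.79$, the quadratic has no real root, and most such runs have error $n^{-1+o(1)}$. The same holds for $\rho=1/2$, the value used in the experiments of [16].

## 6. Concluding remarks

For two tangent constraints, the relaxation parameter decides whether the norm-free stepsizes are typically bounded, and with this it decides the order of convergence. The faster order needs no inertia, restart or randomization.

Several cases are not settled here. We show that the exceptional initial points have density zero at the solution, but not that they form a null set. We do not treat $\rho=\rho_*$. Theorem 3.9 requires $\alpha_n\le r^3$, so it does not give the rate as $n\to\infty$ when $\sum\alpha_n=\infty$. Finally, a general operator $L$ or a larger number of constraints leads to a different limit map, for which the value $\rho_*$ need not be the threshold.
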